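# Neural Collapse with Overlapping Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural collapse (NC) in multi-task learning is understood in two extreme cases. For $T$ tasks with $K$ classes each, it needs feature dimension $T(K-1)$ if every sample is labelled for every task, and $K-1$ if each task has its own data. We ask how wide the features must be when each dataset is labelled for only some of the tasks. Under the unconstrained feature model, the exact threshold is the least dimension of an orthogonal subspace representation of the graph joining tasks that share data. It grows like $\xi K$, where $\xi$ is the projective rank of that graph. Our main theorem determines the possible constants: modulo the integers, they are exactly the upper semicomputable real numbers. Thus one fixed pattern of annotations, with at most two labels per sample, can have a width per class that is irrational, transcendental or uncomputable. We also show that no algorithm approximates $\xi$ within any constant factor.

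## 1 Introduction

Late in training, the last-layer features of a classifier concentrate at their class means, and the means and classifier weights form a common simplex equiangular tight frame (ETF) (Papyan et al., 2020). This geometry is the global optimum of the unconstrained feature model (UFM), which treats the features as free variables (Fang et al., 2021; Mixon et al., 2022).

Wang et al. (2026) extend NC to two multi-task settings. In single-source classification (SSMTC), every sample carries all labels, and the classifiers form mutually orthogonal ETFs once $d\ge\sum_t(K_t-1)$. In multi-source classification (MSMTC), every sample carries one label, and $d\ge\max_t(K_t-1)$ suffices. A network trained on several partially annotated datasets lies between these cases. *What replaces the sum and the maximum when the sources overlap?*

**Related Work.** NC has been studied with multiple labels (Li et al., 2024; Ma et al., 2026) and in low dimension (Jiang et al., 2024; Alcala et al., 2026), in both cases with complete annotations. The graph parameter that answers our question was introduced in quantum information by Mančinska & Roberson (2016). It is an infimum of rational numbers, and we know of no earlier graph for which it was shown to be irrational. Appendix C discusses this literature and the origin of our tools.

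**Contributions.**

- **Collapse with Overlapping Sources.** We find the exact dimension at which global minimizers collapse, for every annotation pattern (Theorem 3.1).
- **The Possible Widths per Class.** We characterize the projective ranks of finite graphs modulo the integers (Theorem 3.2) and show that they cannot be approximated (Theorem 3.3).
- **Insights on Multi-Task Geometry.** Overlap can force alignment between tasks that share no data. The class counts for which the largest source determines the width can follow any additive pattern (Section 4).

## 2 Problem Formulation

### 2.1 Overlapping-Source Multi-Task Classification

Task $t\in[T]$ has $K_t\ge2$ classes. A *source* is a dataset labelled for a set $S\subseteq[T]$ of tasks. Each source is balanced: all label combinations for $S$ occur equally often. Sample $i$ is labelled for the tasks $S(i)$, and task $t$ has $N_t>0$ labelled samples in total.

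The *annotation graph* $G$ joins two tasks if some source contains both. It is complete in SSMTC and empty in MSMTC. Every graph occurs with at most two labels per sample, by taking its edges and isolated vertices as sources.

### 2.2 Training Objective under UFM

**Definition 1** (Training loss). For $W^t\in\mathbb R^{K_t\times d}$ with rows $w^t_k$, biases $b^t$, features $h_i\in\mathbb R^d$ and positive regularization coefficients, we minimize

$$\sum_i\sum_{t\in S(i)}\mathcal L_{CE}(W^th_i+b^t,y_i^t)+\lambda_H\sum_i\|h_i\|^2+\lambda_W\sum_t\|W^t\|_F^2+\lambda_b\sum_t\|b^t\|^2.\tag{1}$$

This contains both objectives of Wang et al. with uniform task weights.

### 2.3 Collapse Width

**Definition 2** (Width). A *representation* of $G$ assigns subspaces $V_t\subseteq\mathbb R^d$ so that $V_s\perp V_t$ on every edge. Let $d_G(r_1,\dots,r_T)$ be the least $d$ allowing $\dim V_t=r_t$. When all $r_t=r$, we speak of an *$r$-representation* and write $d_G(r)$. Direct sums show that $d_G$ is subadditive, so

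$$\xi(G):=\lim_{r\to\infty}\frac{d_G(r)}r=\inf_r\frac{d_G(r)}r.$$

This is the projective rank. It is usually defined over $\mathbb C$, which gives the same value because passing to real spaces doubles both $d$ and $r$.

## 3 Main Results

### 3.1 Collapse with Overlapping Sources

Put $a_t=\sqrt{K_t\lambda_W/(N_t\lambda_H)}$. The five properties of SSMTC-NC take the following form.

**(NC1) Variability Collapse.** Samples of one source with equal labels have equal features.

**(NC2) Task-specific Simplex ETF.** The rows of $W^t$ have equal nonzero norms and pairwise cosines $-1/(K_t-1)$.

**(NC3) Orthogonality along Edges.** $W^s(W^t)^{\mathsf T}=0$ whenever $s$ and $t$ are adjacent in $G$.

**(NC4) Sum of the Annotated Classifiers.** $h_i=\sum_{t\in S(i)}a_tw^t_{y_i^t}$.

**(NC5) Nearest Class-Center.** For the tasks of any source, the network predicts the labels of the nearest class mean of that source.

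**Theorem 3.1.** *Assume $\lambda_H\lambda_W<N_t/(4K_t)$ for all $t$, and let $d^*=d_G(K_1-1,\dots,K_T-1)$.*

1. *If $d\ge d^*$, every global minimizer of (1) satisfies NC1–NC5, and the minimum does not depend on $d$.*
2. *If $d<d^*$, no parameters satisfy both NC2 and NC3, and the minimum is strictly larger.*

The proof is in Appendix B.1.

**When Counting Suffices.** The width is at least the largest sum of $K_t-1$ over a clique. Equality holds for perfect graphs by the replication lemma of Lovász (1972). Complete and empty graphs are perfect, which explains the sum and the maximum in Wang et al.

### 3.2 The Width per Class

Fix the annotation pattern and give every task $K$ classes. Collapse then begins at dimension $(\xi(G)+o(1))K$. A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals.

**Theorem 3.2.** *Let $\alpha\in\mathbb R$. There is a finite graph $G$ with $\xi(G)\in\alpha+\mathbb Z$ if and only if $\alpha$ is upper semicomputable.*

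**Theorem 3.3.** *For every constant $\rho\ge1$, there is no algorithm that, given $G$, returns a number between $\xi(G)$ and $\rho\,\xi(G)$.*

The proofs are in Appendices B.2 and B.3. They use two published forms of $\mathrm{MIP}^*=\mathrm{RE}$, stated in Theorem A.5.

**Irrational Widths.** Some patterns collapse at dimension $(m+\sqrt2+o(1))K$ or $(m+\pi+o(1))K$, with $m$ an integer. For these patterns the infimum defining $\xi$ is not attained. These cases do not need Theorem A.5.

**An Uncomputable Width.** Take $\alpha=-\sum_i4^{-i}$, summed over the indices of halting Turing machines. For the resulting pattern, the threshold is computable for each $K$, but its growth constant is not a computable number.

**Idea of the Proof.** Orthogonality forces equations between matrices when a clique fills the feature space. In that situation the width per class is an integer. We therefore show that $s$ spare dimensions violate the equations only by rank $O(s)$. We then combine copies of the graph so that spare dimensions cost more than they can save. What remains in the width is the rank of one matrix, which the equations constrain through a computation.

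## 4 Insights from NC with Overlapping Sources

### 4.1 Alignment without Label Correlation

Take the 24 lines in $\mathbb R^4$ spanned by vectors in $\{0,\pm1\}^4$ with one, two or four nonzero entries (Peres, 1991). Assign a task to each line and a source to each orthogonal pair. At $d=4(K-1)$, Theorem 3.1 and Lemma A.1 show that the classifier of line $u$ spans $u\otimes\mathbb R^{K-1}$, up to one common orthogonal transformation.

For binary tasks, any two classifiers that share no sample must therefore meet at $45^\circ$ or $60^\circ$. Wang et al. show that label correlation aligns classifiers. Here the annotation pattern alone does so.

### 4.2 Dependence on the Number of Classes

If the largest source has $n$ tasks, collapse needs $d\ge n(K-1)$. By direct sums, the values of $K-1$ for which this dimension suffices are closed under addition. There is no other restriction.

**Theorem 4.1.** *For every nonempty set $\Sigma$ of positive integers closed under addition, there is a pattern, with largest source of some size $n$, such that $d_G(K-1)=n(K-1)$ exactly when $K-1\in\Sigma$.*

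The proof is in Appendix B.4. For example, the bound can be attained with 1000 classes and with no smaller number.

## 5 Conclusion

With overlapping sources, the dimension needed for NC is a graph parameter whose growth constant can have any upper semicomputable fractional part. Our results concern exact collapse at global minimizers of the UFM. They do not estimate the excess loss below the threshold. The graphs in Theorem 3.2 are large, and we do not control the integer part of $\xi$.

# Appendix

Appendix A turns matrix equations into graphs. Appendix B proves the theorems, and Appendix C discusses related work.

## A Basic Definitions and Lemmas

The letter $C$ denotes constants independent of all matrix sizes. Its value may change between occurrences. For a vertex set $\mathcal A$, let $V(\mathcal A)$ be the span of its subspaces. We name a line by any vector spanning it.

**Lemma A.1** (Rigid frame). *Let $n\ge4$. Every finite set of rational lines in $\mathbb R^n$ lies in a finite set $\mathcal U$ of rational lines, containing the coordinate axes, with the following property. For every $r$-representation of the orthogonality graph of $\mathcal U$ in $\mathbb R^{nr+s}$, there is an isometric embedding*

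$$\iota:\mathbb R^n\otimes\mathbb R^q\to\mathbb R^{nr+s},\qquad r-Cs\le q\le r,$$

*with $\iota(u\otimes\mathbb R^q)\subseteq V_u$ for all $u\in\mathcal U$. The 24 lines of Section 4.1 have this property.*

*Proof.* Write $X\approx Y$ if $\operatorname{rank}(X-Y)\le Cs$. Let $P_u$ be the projection onto $V_u$. Include in $\mathcal U$ all vectors of $\{0,\pm1\}^n$ with one, two or four nonzero entries.

Consider first the coordinates $1,2,3,4$. Work in the orthogonal complement of $V_{e_5},\dots,V_{e_n}$, which has dimension $4r+s$. Let $\mathsf Z=\operatorname{diag}(1,-1)$, let $\mathsf X$ swap two coordinates, and form the Mermin–Peres square

$$\begin{matrix}\mathsf Z\otimes I&I\otimes\mathsf Z&\mathsf Z\otimes\mathsf Z\\ I\otimes\mathsf X&\mathsf X\otimes I&\mathsf X\otimes\mathsf X\\ \mathsf Z\otimes\mathsf X&\mathsf X\otimes\mathsf Z&\mathsf{ZX}\otimes\mathsf{XZ}.\end{matrix}$$

Each row and column has a common orthogonal eigenbasis in $\mathcal U$. Its third entry is the product of the first two, with a minus sign in the last column only.

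Lift an entry to $\sum_u\pm P_u=P^+-P^-$, using its eigenvalues on the basis of its row. Its column gives another lift $Q^+-Q^-$. We have $P^+Q^-=P^-Q^+=0$ and $P^++P^-\approx I\approx Q^++Q^-$. Hence $P^\pm\approx P^\pm Q^\pm\approx Q^\pm$. Up to $\approx$, the lifts are therefore involutions that satisfy the product and commutation rules of every row and column.

Let $a,b,c,g$ be the lifts of $\mathsf Z\otimes I$, $I\otimes\mathsf Z$, $I\otimes\mathsf X$, $\mathsf X\otimes I$. The last entry gives $acbg\approx-abcg$, so $cb\approx-bc$. Also $ac\approx ca$, and

$$4P_{e_1}\approx(I+a)(I+b),\qquad4P_{e_2}\approx(I+a)(I-b),\qquad4P_{e_1\pm e_2}\approx(I+a)(I\pm c).$$

It follows that on a subspace of codimension at most $Cs$ in $V_{e_1}$,

$$c^2v=v,\qquad cv\in V_{e_2},\qquad v\pm cv\in V_{e_1\pm e_2}.$$

Since $c$ is symmetric, it restricts to an isometry $J_2$ there. Construct $J_j$ in the same way for every $j\ge2$. Let $F$ be their common domain, and let $J_1$ be the inclusion. Then $\iota(u\otimes v)=\sum_ju_jJ_jv$ is an isometry on $\mathbb R^n\otimes F$, and the required inclusion holds for the lines $e_j$ and $e_1\pm e_j$.

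Suppose that $u\in\mathcal U$ is orthogonal to $n-1$ independent lines for which the inclusion holds. The image of $\iota$ has codimension at most $Cs$. Its intersection with $V_u$ thus has dimension at least $r-Cs$, and orthogonality shows that it equals $\iota(u\otimes F')$ for some $F'\subseteq F$. Replacing $F$ by $F'$ gives the inclusion for $u$.

Finitely many such steps reach any rational line, once the intermediate lines are added to $\mathcal U$. Indeed, within $\operatorname{span}(e_1,e_i,e_j)$ a step can take any cross product. We obtain $e_1+e_i+e_j$, and then every intersection $(u\times u')\times(v\times v')$ of two projective lines through known points. Four rational points in general position generate the rational projective plane in this way (the Möbius net). A general rational $u$ is then reached from the vectors $u_je_i-u_ie_j$, which span $u^\perp$.

For the 24 lines, first reach $(1,\pm1,\pm1,\pm1)$ from the lines $e_1\pm e_j$. Each remaining line is orthogonal to two axes and one of these eight lines. ∎

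Now fix $k\ge2$ and a finite set $\mathcal F$ of rational $k\times k$ matrices. A *bilinear system* consists of a finite index set and constraints $(x,y,A)$ with $A\in\mathcal F$. A *$(q,r)$-solution* consists of $r$-dimensional subspaces $L_x\subseteq\mathbb R^k\otimes\mathbb R^q$ with $L_x\perp(A\otimes I)L_y$ for every constraint.

**Lemma A.2** (Bilinear systems). *From a bilinear system one can compute a graph, containing a clique $e_1,\dots,e_{2k}$ and a vertex for each index $x$, such that:*

1. *A $(q,r)$-solution with $r\le q$ gives an $r$-representation in $\mathbb R^{2k}\otimes\mathbb R^q$ with $V_{e_i}\subseteq e_i\otimes\mathbb R^q$ and $V_x=\{(l,l):l\in L_x\}$.*
2. *An $r$-representation in dimension $2kr+s$ gives a $(q,r')$-solution with $r-Cs\le r'\le q\le r$. There is an isometric embedding of $\mathbb R^{2k}\otimes\mathbb R^q$ sending $e_i\otimes\mathbb R^q$ into $V_{e_i}$ and $\{(l,l):l\in L_x\}$ into $V_x$.*

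*The constant $C$ depends only on $k$ and $\mathcal F$.*

*Proof.* For $B=I$ and for $B=A-I$ with $A\in\mathcal F$, the $k$ vectors $(-B^{\mathsf T}e_j,e_j)$ span the orthogonal complement of the graph of $B$. Call them the normals of $B$. Start with a frame in $\mathbb R^{2k}$ from Lemma A.1 containing all normals. For each index $x$, add:

- a clique of $k-1$ auxiliary vertices, adjacent to $e_{k+1},\dots,e_{2k}$;
- a vertex $x$, adjacent to this clique and to the normals of $I$;
- for each $A\in\mathcal F$, a vertex $(x,A)$, adjacent to this clique and to the normals of $A-I$.

For each constraint $(x,y,A)$, join $x$ to $(y,A)$. Below we write $B$ for $B\otimes I$.

Given a solution, assign $\{(l,Bl):l\in L_x\}$ to $x$ and $(x,A)$, with the respective $B$. Place the auxiliary clique in $L_x^\perp\oplus0$, and each frame vertex $u$ in $u\otimes\mathbb R^q$. The constraint edges hold because

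$$\langle(l,l),(l',(A-I)l')\rangle=\langle l,Al'\rangle.\tag{2}$$

Conversely, apply Lemma A.1 and intersect every subspace with the image of $\iota$. Each loses at most $Cs$ dimensions. The auxiliary clique of $x$ now lies in the first copy of $\mathbb R^k\otimes\mathbb R^q$, where its orthogonal complement $\hat L_x$ has dimension at most $r+Cs$. Each of the vertices $x$ and $(x,A)$ has the form $\{(l,Bl):l\in L\}$, with $L\subseteq\hat L_x$ and $\dim L\ge r-Cs$. Intersecting these $|\mathcal F|+1$ spaces gives $L_x$, of dimension at least $r-Cs$. By (2), the constraints hold. Finally, shrink the $L_x$ to a common dimension $r'\le q$. ∎

A *matrix system* is a finite list of polynomials with rational coefficients in noncommuting variables and their transposes, with one distinguished variable $P$. An *assignment of size $q$* gives each variable a real $q\times q$ matrix of operator norm at most 1. Its *defect* is the largest rank of a polynomial in the list.

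**Lemma A.3** (Matrix systems). *For every matrix system there are an integer $n$, a graph $\Gamma$ containing an $n$-clique, and a vertex set $\mathcal A$ such that:*

1. *An assignment of size $q$ and defect $\delta$ gives an $r$-representation in $\mathbb R^{nq}$ with $q-C\delta\le r\le q$ and $\dim V(\mathcal A)\le(n-1)q+\operatorname{rank}P$.*
2. *An $r$-representation in $\mathbb R^{nr+s}$ gives an assignment of size $q\in[r-Cs,r]$ and defect at most $Cs$, with $\dim V(\mathcal A)\ge(n-1)q+\operatorname{rank}P$.*

*Proof.* Introduce a matrix $X_\omega$ for each word $\omega$ in the variables and their transposes, up to the degree of the system (taken to be at least one). Set $X_\emptyset=I$, and add a companion $X'_\omega$ for each nonempty word. Impose

$$X_\omega^{\mathsf T}X_\omega+X_\omega'^{\mathsf T}X'_\omega=X_\emptyset^{\mathsf T}X_\emptyset,\qquad X_\emptyset^{\mathsf T}X_{a\omega}=X_{a^{\mathsf T}}^{\mathsf T}X_\omega,$$

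where $a$ is a letter. For each polynomial $\sum c_\omega\omega$, impose $\sum c_\omega X_\emptyset^{\mathsf T}X_\omega=0$.

Number these matrices $X_1=I,X_2,\dots,X_k$. Each equation reads $\sum A_{ij}X_i^{\mathsf T}X_j=0$, which says $L\perp(A\otimes I)L$ for $L=\{(X_1v,\dots,X_kv)\}$. Apply Lemma A.2 with one index $x$, and put $n=2k$. Let $\mathcal A$ consist of $x$ and all the $e_i$ except the one whose index $i\le k$ belongs to $P$.

For part 1, evaluate the words, choose the companions as square roots, and restrict $v$ to the common kernel of the polynomials.

For part 2, the first family of equations bounds the norm of every component of a vector in $L_x$ by that of its first component. So $L_x$ is the graph of a tuple of contractions on a domain of codimension at most $Cs$. Extend $X_2,\dots,X_k$ by zero. Every equation vanishes when compressed to the domain, so it has rank at most $Cs$. Induction on word length bounds the defect.

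In both parts, the $n-1$ coordinate blocks together with $\{(l,l):l\in L_x\}$ span a space of dimension $(n-1)q$ plus the rank of $P$ on the domain. This gives the bounds on $V(\mathcal A)$. ∎

**Lemma A.4** (Penalty). *For every graph $\Gamma$, vertex set $\mathcal A$ and integer $M\ge1$, there is a graph $G$ such that, for all $r$,*

$$d_G(r)=\min\{M\dim V(\Gamma)+\dim V(\mathcal A)\},$$

*where the minimum is over all $r$-representations of $\Gamma$.*

*Proof.* Take copies $\Gamma_{i,p}$ of $\Gamma$ for $i\in[M]$ and $p\in[M+1]$. Join $v\in\Gamma_{i,p}$ to $v'\in\Gamma_{i',p'}$ if $p\ne p'$ and at least one of the following holds: $i\ne i'$, $v\in\mathcal A$, or $v'\in\mathcal A$.

Given a representation of $\Gamma$, split $V(\Gamma)=F\oplus V(\mathcal A)$ orthogonally. In $F^M\oplus V(\mathcal A)^{M+1}$, represent $\Gamma_{i,p}$ on the $i$-th copy of $F$ and the $p$-th copy of $V(\mathcal A)$. This proves the upper bound.

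Conversely, take a representation of $G$. Choose a permutation $\pi$ of $[M+1]$ and an index $i_0\in[M]$ uniformly and independently. The spans of the $M$ copies $\Gamma_{i,\pi(i)}$ and the span of $\mathcal A$ in $\Gamma_{i_0,\pi(M+1)}$ are mutually orthogonal. Taking expectations, the ambient dimension is at least the average of $M\dim V(\Gamma)+\dim V(\mathcal A)$ over all copies. ∎

A *game* has questions $x,y$, answers $a,b$, a distribution on question pairs, and a set of losing tuples $(x,y,a,b)$. Pairs that are never asked have no losing tuples. A *strategy* of size $h$ gives, for each $x$, orthogonal projections $P^x_a$ on $\mathbb R^h$ summing to $I$. It answers $(a,b)$ with probability $\operatorname{tr}(P^x_aP^y_b)/h$. It is *perfect* if $P^x_aP^y_b=0$ for every losing tuple.

**Theorem A.5** (Known forms of $\mathrm{MIP}^*=\mathrm{RE}$). *Let $\mathcal L$ be a computably enumerable set of strings. There are $c>0$ and a computable family of games, indexed by strings $w$, such that the game has a perfect strategy if $w\in\mathcal L$, and every strategy loses with probability at least $c$ otherwise. Either of the following can be required in addition.*

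1. *(Natarajan & Zhang, 2023.) The questions are uniform on a fixed finite set, the answers have length polylogarithmic in $|w|$, and losing tuples are recognized in polynomial time.*
2. *(Dong et al., 2024.) The number of answers is constant.*

Both refine Ji et al. (2020). We use their synchronous versions, with finite-dimensional perfect strategies; see also Mastel & Slofstra (2024) and Culf & Mastel (2024). Complex strategies become real by doubling their size.

## B Theoretical Proofs

### B.1 Proof of Theorem 3.1

The objective is coercive, so it has a minimizer. Centering the rows of $W^t$ and the entries of $b^t$ preserves the loss and strictly lowers the penalty unless they are already centered. We may therefore assume that they sum to zero.

Let $m_t$ be the average of $\langle w^t_{y^t_i},h_i\rangle$ over the samples labelled for $t$. By balance, the biases of the correct classes average to zero. Jensen's inequality, first over wrong classes and then over samples, bounds the loss of task $t$ below by

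$$N_t\log\big(1+(K_t-1)e^{-K_tm_t/(K_t-1)}\big).$$

Equality holds exactly when every correct logit is $m_t$ and every wrong logit is $-m_t/(K_t-1)$.

Balance and centering also cancel the cross terms between tasks in the identity

$$\lambda_H\sum_i\|h_i\|^2+\lambda_W\sum_t\|W^t\|_F^2=\lambda_H\sum_i\Big\|h_i-\sum_{t\in S(i)}a_tw^t_{y^t_i}\Big\|^2+2\lambda_H\sum_ta_tN_tm_t.$$

Hence (1) is at least $\sum_tN_t\phi_t(m_t)$, where

$$\phi_t(m)=\log\big(1+(K_t-1)e^{-K_tm/(K_t-1)}\big)+2\lambda_Ha_tm.$$

This function is strictly convex and tends to infinity as $m\to\infty$. By assumption, $\phi_t'(0)=2\lambda_Ha_t-1<0$. So it has a unique minimizer $m_t^*>0$.

The bound $\sum_tN_t\phi_t(m_t^*)$ is attained exactly when the biases vanish, NC4 holds, and

$$W^th_i=\frac{K_tm_t^*}{K_t-1}\Big(e_{y_i^t}-\frac{\mathbf 1}{K_t}\Big)\qquad(t\in S(i)).\tag{3}$$

Substitute NC4 into (3) and average within a source. Fixing the label of $t$ gives NC2, with $\|w_k^t\|^2=m_t^*/a_t$. Fixing the label of another task gives NC3. Conversely, NC2–NC4 with these norms imply (3).

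Such classifiers exist exactly when $d\ge d^*$, since an ETF with $K_t$ vectors spans $K_t-1$ dimensions. NC1 follows from NC4. The class means of a source have equal norms, so the nearest one to $h$ maximizes $\sum_ta_t\langle w^t_{k_t},h\rangle$. This is NC5. ∎

### B.2 Proof of Theorem 3.2

The function $d_G(r)$ is computable by Tarski's decision procedure for the real field. So $\xi(G)$ is upper semicomputable, and this property is preserved by adding integers.

For the converse, let $\alpha\in[0,1)$ be upper semicomputable. We construct a matrix system with two properties.

- **(I)** Every assignment of size $q$ and defect $\delta$ has $\operatorname{rank}P\ge\alpha q-C\delta$.
- **(II)** There are assignments with $\delta/q\to0$ and $\operatorname{rank}P/q\to\alpha$.

These properties suffice. Take $\Gamma,\mathcal A,n$ from Lemma A.3. An $r$-representation of $\Gamma$ has $\dim V(\Gamma)=nr+s$ with $s\ge0$, and (I) gives

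$$\dim V(\mathcal A)\ge(n-1+\alpha)r-C_1s.$$

Apply Lemma A.4 with $M\ge C_1$. Then $d_G(r)\ge(Mn+n-1+\alpha)r$. Property (II) and Lemma A.3(1) give the matching asymptotic upper bound, so $\xi(G)=Mn+n-1+\alpha$.

**Step 1: Games that check digits.** For a base-4 string $w$ of length $j$ and integer value $[w]$, put $w\in\mathcal L$ if $([w]+1)4^{-j}>\alpha$. This set is computably enumerable. Let $w_j=\kappa_1\cdots\kappa_j$ be the string with $[w_j]=\lfloor4^j\alpha\rfloor$. Then

$$w_j\in\mathcal L,\qquad w_j\kappa\notin\mathcal L\quad\text{for every digit }\kappa<\kappa_{j+1}.\tag{4}$$

Use the games of Theorem A.5(1). The whole table of the game for $w$ can be listed in time $2^{o(|w|)}$. If the digits of $\alpha$ are themselves computable in this time, as for $\sqrt2$ and $\pi$, that theorem is unnecessary: use one question and one answer, losing exactly when $w\notin\mathcal L$.

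Identify answers with distinct rationals in $[-1,1]$, through the stack encoding below. The *tests* for $w$ are the following polynomials, for every question $x$ and every losing tuple $(x,y,a,b)$:

$$\prod_{a'}\frac{A_x-a'I}2,\qquad\prod_{a'\ne a}\frac{A_x-a'I}2\ \prod_{b'\ne b}\frac{A_y-b'I}2.\tag{5}$$

If $w\in\mathcal L$, they all vanish at $A_x=\sum_aaP_a^x$ for a perfect strategy.

Suppose instead that $w\notin\mathcal L$, and that symmetric $h\times h$ matrices $A_x$ give every test rank at most $\varepsilon$. Let $P^x_a$ project onto $\ker(A_x-aI)$. The first test shows that $I-\sum_aP^x_a$ has rank at most $\varepsilon$. Multiplying the second by $P^x_a$ on the left and $P^y_b$ on the right shows that $\operatorname{rank}(P^x_aP^y_b)\le\varepsilon$. Add each remainder $I-\sum_aP^x_a$ to one outcome. With $k$ answers, the resulting strategy loses with probability at most $(k^2+2)\varepsilon/h$. Hence

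$$h\le(k^2+2)\varepsilon/c.\tag{6}$$

**Step 2: A machine that runs the tests.** Use a machine with finite control and finitely many binary stacks. It works in stages indexed by strings $w$, beginning with the empty string. In stage $w$ it deterministically lists the tests for $w$. For each test, it:

1. executes a transition marked *reset*;
2. for each factor $(A_x-aI)/2$, from right to left, loads $a$ on stack 1, executes a transition marked *multiply$_x$*, and clears that stack;
3. executes a transition marked *test*.

It then takes one of eight *branch* transitions $(\kappa,\mu)$, with $\kappa\in\{0,1,2,3\}$ and $\mu\in\{1,2\}$. Both values of $\mu$ lead to the same configuration, which starts stage $w\kappa$. There is also a separate idle state with an unmarked loop. A stage with $|w|=j$ visits at most $\ell_j=2^{o(j)}$ configurations. Fix an integer $\Lambda\ge\sum_j\ell_j2^{-j}$.

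Encode configurations as rational points $z\in[-1,1]^m$. Stack symbols are $\pm2$. The empty stack has value 0, pushing $a$ acts by $v\mapsto(a+v)/4$, and popping $a$ acts by $v\mapsto4v-a$. Popping the wrong symbol leaves $[-1,1]$. States are distinct rationals in one further coordinate. A transition from state $\sigma$ to $\sigma'$ acts there by $v\mapsto\sigma'+L(v-\sigma)$, where $L$ is so large that every other state leaves $[-1,1]$.

Each transition $\tau$ is thus a rational affine map $f_\tau$. At a reachable configuration $z$, the point $f_\tau(z)$ lies in the cube exactly when $\tau$ applies. Let $z(w)$ be the first configuration of stage $w$, and let the first coordinate hold stack 1.

**Step 3: The matrix system.** The variables are $Z_1,\dots,Z_m$, $\tilde A_x$, $\tilde B$, $Y$, $R_\tau$, $E$, $U$, $D_1$, $D_2$ and $P$. Abbreviate $A_x=(\tilde A_x+\tilde A_x^{\mathsf T})/2$ and $B=\tilde B^{\mathsf T}\tilde B$. In every assignment, $A_x$ is symmetric and $0\preceq B\preceq I$. The equations are:

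- **(E1)** Each $Z_i$ commutes with every $A_x$, with $B$ and with $Y$.
- **(E2)** $\sum_\tau R_\tau^{\mathsf T}R_\tau=I$ and $Z_iR_\tau=R_\tau f_{\tau,i}(Z_1,\dots,Z_m)$.
- **(E3)** If $\tau$ is not a branch, then $A_xR_\tau=R_\tau A_x$, $BR_\tau=R_\tau B$ and $YR_\tau=R_\tau g_\tau$. Here $g_\tau=I$ for reset, $g_\tau=(A_x-Z_1)Y/2$ for multiply$_x$, and $g_\tau=Y$ otherwise. For test, also $R_\tau Y=0$.
- **(E4)** For a branch $\tau=(\kappa,\mu)$, $BR_\tau=R_\tau(4B-\kappa I)$.
- **(E5)** $Z_iE=z_i(\emptyset)E$, $\ I-\Lambda E^{\mathsf T}E=\Lambda[U,D_1]$ and $P-\Lambda E^{\mathsf T}BE=\Lambda[U,D_2]$.

The list is finite because the question set and the machine are fixed.

**Step 4: Proof of (II).** Run the stages $w_0,\dots,w_{J-1}$. Give each visit to a configuration in stage $w_j$ its own block of dimension $h/2^j$. Choose $h$ so that each of these dimensions is a multiple of the size of a perfect strategy for $w_j$. Add an idle block to reach size $q=\Lambda h$.

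On a block of stage $w_j$, set $Z_i=z_iI$ and $B=(4^j\alpha-[w_j])I$. Take $A_x$ from the perfect strategy. Let $Y$ be the product accumulated according to (E3), starting from $I$ in each stage. On the idle block, let $Z$ encode the idle state with empty stacks, set $A_x=B=Y=0$, and let the idle transition act as the identity.

A non-branch transition maps its block identically to the next block. The branches $(\kappa_{j+1},1)$ and $(\kappa_{j+1},2)$ map the two halves of the last block of stage $w_j$ onto the first block of stage $w_{j+1}$. All other blocks of the $R_\tau$ are zero. Then (E1)–(E4) hold, except that $\sum R_\tau^{\mathsf T}R_\tau$ vanishes on the final block, of dimension $h/2^{J-1}$.

Order the basis so that the first block occupies positions $\Lambda,2\Lambda,\dots,h\Lambda$, and let $E$ project onto it. Let $P$ be diagonal with $P_{ii}=\lfloor i\alpha\rfloor-\lfloor(i-1)\alpha\rfloor$. The left sides of the last two equations in (E5) are diagonal, with partial sums $\sigma_i\in[-\Lambda,\Lambda]$. Take $U$ to be the cyclic shift $e_i\mapsto e_{i+1}$, and in each case take $D=-\operatorname{diag}(\sigma_i/\Lambda)U^{\mathsf T}$. Each equation then holds except in one entry.

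The defect is at most $\max(1,h/2^{J-1})$, and $\operatorname{rank}P=\lfloor q\alpha\rfloor$. Letting $J\to\infty$ proves (II).

**Step 5: Restriction to configurations.** To prove (I), fix any assignment of defect $\delta$. Now $X\approx X'$ means $\operatorname{rank}(X-X')\le C\delta$, with $C$ independent of the configuration. Define

$$\mathcal H_z=\{v:Z_iv=z_iv\text{ for all }i\},$$

with isometric inclusion $\iota_z$. Since the $Z_i$ are contractions, $\mathcal H_z=0$ outside the cube. Put $X(z)=\iota_z^{\mathsf T}X\iota_z$ for $X\in\{A_x,B,Y\}$, and $R_\tau(z)=\iota_{f_\tau(z)}^{\mathsf T}R_\tau\iota_z$.

By (E1), $X$ maps a subspace of $\mathcal H_z$ of codimension at most $m\delta$ into $\mathcal H_z$. By (E2), $R_\tau$ maps such a subspace into $\mathcal H_{f_\tau(z)}$. Therefore

$$X\iota_z\approx\iota_zX(z),\qquad R_\tau\iota_z\approx\iota_{f_\tau(z)}R_\tau(z).$$

It follows that $\sum_\tau R_\tau(z)^{\mathsf T}R_\tau(z)\approx I$, where only applicable transitions contribute. Equations (E3) and (E4) likewise hold up to $\approx$ for the compressed matrices.

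**Step 6: False prefixes have small dimension.** Let $w\notin\mathcal L$, and let $z^0,z^1,\dots$ be the configurations of stage $w$. Let $Q_l:\mathcal H_{z^0}\to\mathcal H_{z^l}$ be the product of the first $l$ compressed transitions. Each step is deterministic. By telescoping, the matrices

$$Q_l^{\mathsf T}Q_l-I\qquad\text{and}\qquad A_x(z^l)Q_l-Q_lA_x(z^0)$$

have rank at most $Cl\delta$.

Let $p_l$ be the product accumulated since the last reset, evaluated at the matrices $A_x(z^0)$. The error $Y(z^l)Q_l-Q_lp_l$ has rank at most $C\delta$ just after a reset. Each later step multiplies this error on the left by a matrix and adds a term of rank at most $C(l+1)\delta$. Its rank is therefore at most $Cl^2\delta$.

At a test transition, $R_\tau(z^l)Y(z^l)\approx0$. So $Q_{l+1}p_l$ has rank at most $C(l+1)^2\delta$. Multiplying by $Q_{l+1}^{\mathsf T}$ gives the same bound for $p_l$. This applies to every test (5), so (6) yields

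$$\dim\mathcal H_{z(w)}\le2^{o(|w|)}\,C\delta\le C(5/4)^{|w|}\delta.\tag{7}$$

**Step 7: Few eigenvalues lie below $\alpha$.** Let $\nu_z(t)$ be the number of eigenvalues of $B(z)$ below $t$. At a branching configuration, Step 5 gives

$$B(z)-tI\approx\frac14\sum_{\tau=(\kappa,\mu)}R_\tau(z)^{\mathsf T}\big(B(f_\tau(z))-(4t-\kappa)I\big)R_\tau(z),$$

uniformly in $t$. The number of negative eigenvalues is subadditive and does not increase under $X\mapsto R^{\mathsf T}XR$. So at the end of stage $w$,

$$\nu_z(t)\le2\sum_{\kappa=0}^3\nu_{z(w\kappa)}(4t-\kappa)+C\delta.$$

At a deterministic step, the same argument gives $\nu_z(t)\le\nu_{f_\tau(z)}(t)+C\delta$.

Fix $J$. For $0\le j\le J$, put $t_j=\sum_{i=j+1}^J\kappa_i4^{j-i}$ and $n_j=\nu_{z(w_j)}(t_j)$. Apply these inequalities through stage $w_j$. There are three kinds of branch:

- If $\kappa>\kappa_{j+1}$, the threshold $4t_j-\kappa$ is negative, so the branch contributes nothing.
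- If $\kappa<\kappa_{j+1}$, its contribution is bounded by (4) and (7).
- If $\kappa=\kappa_{j+1}$, the threshold is $t_{j+1}$.

Thus $n_j\le2n_{j+1}+C(5/4)^j\delta$. Since $n_J=0$, we obtain

$$\nu_{z(\emptyset)}(\alpha_J)\le C3^J\delta,\qquad\alpha_J:=4^{-J}\lfloor4^J\alpha\rfloor.$$

The numbers $\alpha_J$ increase to $\alpha$, with increments at most $3\cdot4^{-J}$. Hence

$$\operatorname{tr}\big(\alpha I-B(z(\emptyset))\big)_+=\int_0^\alpha\nu_{z(\emptyset)}(t)\,dt\le C\delta\sum_{J\ge1}(3/4)^J\le C\delta.\tag{8}$$

**Step 8: Proof of (I).** The errors in (E5) have bounded norm and rank at most $\delta$, and commutators have trace zero. Since $P$ is a contraction,

$$\operatorname{rank}P\ge\operatorname{tr}P\ge\alpha q+\Lambda\operatorname{tr}\big(E^{\mathsf T}(B-\alpha I)E\big)-C\delta.$$

Let $\Pi$ project onto the common kernel of the matrices $(Z_i-z_i(\emptyset)I)E$. Its corank is at most $m\delta$, so replacing $E$ by $E\Pi$ changes the last trace by at most $C\delta$. The contraction $E\Pi$ has range in $\mathcal H_{z(\emptyset)}$. By (8), the trace is therefore at least $-C\delta$. This proves (I) and the theorem. ∎

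### B.3 Proof of Theorem 3.3

Apply Theorem A.5(2) to the halting problem, with $k\ge2$ answers. Form a bilinear system indexed by the questions. Require $\langle l_a,l'_b\rangle=0$ for all $l\in L_x$ and $l'\in L_y$ whenever $(x,y,a,b)$ is losing, and whenever $x=y$ and $a\ne b$. Only the $k^2$ matrix units occur, so the constant in Lemma A.2 does not depend on the game. Let $\Gamma$ be the resulting graph.

A perfect strategy of size $q$ gives the $(q,q)$-solution $L_x=\{(P_1^xv,\dots,P_k^xv)\}$. So $\xi(\Gamma)=2k$ if the machine halts.

Conversely, take an $r$-representation in dimension $2kr+s$, and the solution given by Lemma A.2. Let $P^x_a$ project onto $\{l_a:l\in L_x\}$. These projections are orthogonal for distinct answers to one question, and for losing tuples. Their ranks sum over $a$ to at least $\dim L_x\ge q-Cs$. If $q>0$, completing them gives a strategy that loses with probability at most $2Cs/q$. If the machine does not halt, it follows that $c(r-Cs)\le cq\le2Cs$. Hence $\xi(\Gamma)\ge2k(1+c')$ for a fixed $c'>0$.

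Finally, in the lexicographic product $\Gamma[\Gamma']$, the spans of the copies of $\Gamma'$ form a representation of $\Gamma$. This gives $d_{\Gamma[\Gamma']}(r)=d_\Gamma(d_{\Gamma'}(r))$, so $\xi$ is multiplicative (see Cubitt et al., 2014). Choose $p$ with $(1+c')^p>\rho$. A $\rho$-approximation for the $p$-th lexicographic power of $\Gamma$ would decide halting. ∎

### B.4 Proof of Theorem 4.1

Every additively closed set of positive integers has finitely many generators $r_1,\dots,r_p$. Take the matrix system

$$E^i_{ab}E^j_{cd}=\delta_{ij}\delta_{bc}E^i_{ad},\qquad(E^i_{ab})^{\mathsf T}=E^i_{ba},\qquad\sum_{i,a}E^i_{aa}=I,$$

where the lower indices of $E^i$ range over $[r_i]$. Its assignments of defect zero are the unital $*$-representations of $\bigoplus_iM_{r_i}(\mathbb R)$. Their sizes are exactly the elements of $\Sigma$.

Lemma A.3 with $s=\delta=0$ shows that $d_\Gamma(r)=nr$ exactly when $r\in\Sigma$. Take as sources the $n$-clique and the edges of $\Gamma$. ∎

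## C Discussion about the Related Work

### C.1 Neural Collapse

Theorem 3.1 extends the argument of Wang et al. (2026), which combines Jensen's inequality with completing a square. Their two settings give complete and empty graphs, where the required subspaces are easy to construct. For other graphs, the main problem is whether these subspaces exist.

### C.2 Projective Rank and Computability

Hogben et al. (2017) study the complex version of $d_G(r)$ as the $r$-fold orthogonal rank. The closest earlier results are the undecidability of quantum 3-colouring (Harris, 2024) and gap theorems for colouring and independent set games (Culf & Mastel, 2024; Mančinska et al., 2025). Theorem 3.3 follows this line of work. Those results concern decision problems over families of graphs. Theorem 3.2 instead prescribes the exact value, modulo an integer, for a single graph.

Its statement is modelled on Hochman & Meyerovitch (2010), who found the same class of numbers as entropies of multidimensional shifts of finite type. Grabowski (2014) uses Turing machines to prescribe dimensions of kernels in group rings. We also borrow the magic square (Mermin, 1990; Peres, 1991), the classical idea of expressing matrix algebra through subspaces (see Herrmann & Ziegler, 2016), and the simulation of machines by affine maps (Moore, 1990). The new ingredients are the penalty graph of Lemma A.4 and the matrix system of Appendix B.2, whose linear error bound in rank makes the penalty exact.
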